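# The Gain from Switching in φ-mixing Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The restless bandit problem is considered for jointly stationary $\varphi$-mixing pay-offs in $[0,1]$. Grünewälder and Khaleghi showed that the arm with the highest stationary mean loses at most $2\varphi_1$ per round against the best switching policy. This paper determines how far that guarantee improves when the competitor switches at most once every $m$ rounds on average. For fixed $\epsilon\in(0,1/2)$ and $m\to\infty$, the worst-case loss over problems with $\varphi_1\le\epsilon$ is
$$m^{-1/2}\exp\big(\Theta(\epsilon\sqrt{\ln m})\big),$$
with implied constants that are uniform when $\epsilon$ is bounded away from $1/2$. No mixing rate is assumed, and the number of arms plays no role. At $\epsilon=1/2$ the worst-case loss does not decay with $m$ at all. The lower bound comes from an example in which weak feedback is compounded over many time scales. As a by-product, the sum of $m$ consecutive terms of any bounded stationary $\varphi$-mixing sequence is shown to have variance at most $m\exp(o(\sqrt{\ln m}))$.

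## 1. Introduction

In a restless bandit problem the arms keep evolving while they are not played. If the pay-offs are dependent over time, a player who knows their law can predict them. By moving between arms, this player can earn more than the *best arm*, the one with the highest stationary mean (Ortner et al., 2014). Good switching policies are difficult to find, so it matters how much is lost by ignoring them.

Grünewälder and Khaleghi (2019) give two relevant bounds for $\varphi$-mixing pay-offs. Their Proposition 9 states that switching gains at most $2\varphi_1$ per round. Their Lemma 10 concerns a batch of $m$ consecutive pay-offs started at a random time, and its proof bounds the bias of the batch mean by $\frac2m\sum_{n\le m}\varphi_n$. Up to a constant, this also bounds the gain of a policy that switches once every $m$ rounds. Such policies are the natural competitors when switching is costly, as when a radio must be retuned to another channel. If only $\varphi_1$ is known, neither bound improves with $m$.

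We show that a bound on $\varphi_1$ below $1/2$ already forces the gain to decay almost like $m^{-1/2}$, and we identify the correction to this rate. The reason is that $\varphi_1$ limits the influence of the past on the *entire* future. Suppose that neighbouring blocks of length $2^j$ have correlation $\rho_j$. These correlations multiply the variance of a long sum by about $\exp(\sum_j\rho_j)$. Different scales, however, provide nearly independent evidence about the past, so $\sum_j\rho_j^2$ must stay bounded. With about $\ln m$ scales available, $\sum_j\rho_j$ can be of order $\sqrt{\ln m}$ and no larger.

Later work on bandits has taken other directions. Khaleghi (2024) extends the $2\varphi_1$ bound to linear bandits. Zadorozhnyi et al. (2019) study pseudo-regret under coefficients that involve one future pay-off at a time. Hira et al. (2026) prove regret lower bounds for rarely switching learners in Markovian bandits.

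The results closest to ours are in probability theory. The covariance inequality of Ibragimov (1962) bounds each $\rho_j$ by $2\sqrt{\varphi_1}$. Together with the maximal inequality of Peligrad (1985), it leads to the rate $m^{-1/2+O(\sqrt\epsilon)}$. For a fixed $\varphi$-mixing sequence whose partial sums have diverging variance, Ibragimov also showed that this variance is $m\,h(m)$ with $h$ slowly varying. We remove the dependence of the exponent on $\epsilon$ and, for bounded sequences, determine how fast $h$ can grow. A related square-summability condition characterizes absolutely regular Gaussian sequences (Ibragimov and Rozanov, 1978). We know of no earlier counterpart for general $\varphi$-mixing sequences.

The contributions are as follows. All of them concern stationary pay-offs in $[0,1]$.

i. For $\varphi_1\le\epsilon<1/2$ and large $m$, the worst-case gain from switching and the worst-case batch bias are both $m^{-1/2}\exp(\Theta(\epsilon\sqrt{\ln m}))$ (Theorem 6). The threshold $1/2$ is exact (Example 1). A version for switching costs is given in Corollary 7.

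ii. Every fixed $\varphi$-mixing problem has gain at most $m^{-1/2}\exp(o(\sqrt{\ln m}))$. No particular function can replace the term $o(\sqrt{\ln m})$ (Theorem 8).

iii. If $\varphi_n\le\epsilon n^{-p}$ with $\epsilon<1/2$, the worst-case gain is $m^{-\min\{p+1/2,1\}+o(1)}$ (Theorem 9). The earlier batch bound gives the exponent $\min\{p,1\}$.

Sections 2 and 3 fix the notation and the problem. Section 4 contains the results, and Section 5 lists open questions. The two main propositions are proved in the appendices.

## 2. Preliminaries

**Notation.** Let $X_t=(X_{t,1},\dots,X_{t,k})\in[0,1]^k$ be a stationary process, extended to all $t\in\mathbb Z$. Put $\mathcal G_t=\sigma(X_s:s\le t)$, and write $E_t$ and $P_t$ for conditional expectation and probability given $\mathcal G_t$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and the Euclidean norm of a vector $u$ is $|u|$.

**Definition 1 (φ-mixing).** The mixing coefficients of the process are
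$$\varphi_n=\sup\{|P(V\mid U)-P(V)|:\ U\in\mathcal G_0,\ P(U)>0,\ V\in\sigma(X_s:s\ge n)\}.$$
The process is *jointly $\varphi$-mixing* if $\varphi_n\to0$.

The two-sided extension does not change the coefficients. We use them in the following equivalent form. Almost surely, the conditional law of $(X_s)_{s\ge t+n}$ given $\mathcal G_t$ is within total variation distance $\varphi_n$ of the unconditional law.

**A maximal inequality.** We need the following case of Theorem 10.2 of Billingsley (1999).

**Theorem 2 (Billingsley, 1999).** *Let $Q_1,\dots,Q_N$ be random variables and let $\beta_1,\dots,\beta_N\ge0$. Suppose that $E(Q_g+\dots+Q_h)^4\le(\beta_g+\dots+\beta_h)^2$ for all $g\le h$. Then, for a universal constant $C_0$ and all $\lambda>0$,*
$$P\Big(\max_g|Q_1+\dots+Q_g|\ge\lambda\Big)\le C_0\lambda^{-4}(\beta_1+\dots+\beta_N)^2.$$

## 3. Problem Formulation: φ-mixing Bandits with a Switching Budget

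A *problem* consists of finitely many arms whose pay-offs $X_{t,i}\in[0,1]$ are jointly stationary and $\varphi$-mixing. The coefficients need not be summable. Let $\mu_i=EX_{1,i}$ and $\mu^*=\max_i\mu_i$.

In round $t\ge1$ a policy selects an arm $\pi_t$ as a function of the pay-offs it has received so far. Let $N_n$ be the number of rounds $t\in\{2,\dots,n\}$ with $\pi_t\ne\pi_{t-1}$. For an integer $m\ge1$, define
$$v^*_{n,m}=\sup_{\pi:\,EN_n\le n/m}\ \sum_{t=1}^nEX_{t,\pi_t},\qquad a(m)=\limsup_{n\to\infty}\frac{v^*_{n,m}}n-\mu^*.$$
Thus $a(m)$ is the gain per round from switching once every $m$ rounds, and $m=1$ is the unconstrained case. Our main object is its worst-case value
$$A(\epsilon,m)=\sup\{a(m):\ \text{problems with }\varphi_1\le\epsilon\}.$$

Write $S_{n,i}=\sum_{t=1}^n(X_{t,i}-\mu_i)$ and
$$B(m)=\max_i\max_{n\le m}\|E_0S_{n,i}\|_\infty,\qquad \Sigma(m)=\max_i\max_{n\le m}\|S_{n,i}\|_2.$$
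We call $B(m)/m$ the *batch bias*. It bounds the bias of the mean of $m$ consecutive pay-offs started at any time chosen by a policy.

**Remark.** Our upper bounds hold even if $\pi_t$ may depend on all of $\mathcal G_{t-1}$. Our lower bounds use bandit feedback and change arm only after multiples of $m$ rounds.

## 4. Main Results

Section 4.1 reduces the gain from switching to the batch bias, and Section 4.2 bounds that bias. Section 4.3 constructs an example. Section 4.4 shows that the bound and the example match.

### 4.1 Switching, Batches and the Threshold 1/2

The first step is a telescoping argument in the manner of Gordin (1969).

**Lemma 3.** *For every policy and all $n,m\ge1$,*
$$\sum_{t=1}^nEX_{t,\pi_t}-n\mu^*\le B(m)\big(\lceil n/m\rceil+2EN_n\big).$$
*In particular, $a(m)\le3B(m)/m$.*

*Proof.* Divide the rounds into $\lceil n/m\rceil$ intervals of length at most $m$. For one such interval $(s,e]$ and $s\le t\le e$, let $h_{t,i}=E_t\sum_{r=t+1}^e(X_{r,i}-\mu_i)$. Then $|h_{t,i}|\le B(m)$, $h_{e,i}=0$, and
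$$E_{t-1}(X_{t,i}-\mu_i)=E_{t-1}(h_{t-1,i}-h_{t,i}).$$
Since $\pi_t$ is $\mathcal G_{t-1}$-measurable,
$$E\sum_{t=s+1}^e(X_{t,\pi_t}-\mu_{\pi_t})=E\Big[h_{s,\pi_{s+1}}+\sum_{t=s+1}^{e-1}(h_{t,\pi_{t+1}}-h_{t,\pi_t})\Big].$$
A term of the last sum vanishes unless the policy switches, and it is then at most $2B(m)$. Sum over the intervals and use $\mu_{\pi_t}\le\mu^*$. ∎

Since $|E_{t-1}X_{t,i}-\mu_i|\le\varphi_1$, we always have $a(m)\le\varphi_1$. The two-state chain from Example 1 of Grünewälder and Khaleghi (2019) shows when this is tight.

**Example 1.** Let $X_{t,1}$ be the stationary Markov chain on $\{0,1\}$ that changes state with probability $q\in(0,1/2]$, and let $X_{t,2}=1-X_{t,1}$. Then $\mu^*=1/2$ and $\varphi_1=1/2-q$. After every $m$ rounds, move to the arm that paid $1$ in the last round. From round $m+1$ on, this earns at least $1-mq$ per round in expectation. Taking first $m=1$, and then $q\to0$ with $m$ fixed, gives
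$$A(\epsilon,1)=\epsilon\quad(\epsilon\le1/2),\qquad A(1/2,m)=1/2\quad(m\ge1).$$

So without a budget, the bound $2\varphi_1$ can be improved only by a factor of two. At $\epsilon=1/2$, a budget does not reduce the worst-case gain.

### 4.2 Approximation Error without a Mixing Rate

Below the threshold the following bounds hold. They are proved in Appendix A.

**Proposition 4.** *Let $0<\epsilon\le\epsilon_0<1/2$. There is a constant $K$, depending only on $\epsilon_0$, with the following properties.*

*(i) If $\varphi_\ell\le\epsilon$ for some $\ell\ge1$, then for all $m\ge1$,*
$$\max\{B(m),\Sigma(m)\}\le\ell\sqrt m\,\exp\big(K\epsilon\sqrt{\ln m}+K\epsilon^{-4}\big).$$

*(ii) If $\varphi_1\le\epsilon$, then $B(m)\le K(1+\Sigma(m))$.*

*(iii) If $\varphi_1\le\epsilon$, then*
$$B(m)\le1+K\sum_{j\ge0:\,2^j<m}\big(1+\Sigma(2^j)\big)\big((j+1)\varphi_{2^j}+2^{-j}\big).$$

### 4.3 A Multiscale Example

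The factor $\exp(K\epsilon\sqrt{\ln m})$ is needed, as the following construction shows.

Fix $J\ge0$, $M=2^J$ and $\rho=(\rho_0,\dots,\rho_J)$ with non-negative entries. Given a real sequence $(Z^0_t)$, define for $j=0,\dots,J$
$$T^j_t=2^{-j/2}\sum_{s=t-2^j}^{t-1}Z^j_s,\qquad g^j_t=\rho_j2^{-j/2}\tanh T^j_t,\qquad Z^{j+1}_t=Z^j_t-g^j_t.\tag{1}$$
By induction on $j$, the term $g^j_t$ is a function of $Z^0_{t-2^{j+1}+1},\dots,Z^0_{t-1}$. We can therefore define a Markov chain of order $2M$ by
$$Z^0_t=W_t+\sum_{j=0}^Jg^j_t,\tag{2}$$
where $W_t$ is standard normal and independent of the past. The first arm pays a rounded version of $(1+\tanh Z^0_t)/2$.

Layer $j$ adds a small drift in the direction of the recent trend at scale $2^j$. This drift is bounded, so the influence of *every* past is controlled, as $\varphi$-mixing requires. Each layer also amplifies the drift produced by the slower layers. The costs of the layers then add in squares, while their effects multiply.

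Feedback on many scales was used for a different purpose by Bramson and Kalikow (1993). The role of square-summable influences is familiar from Johansson and Öberg (2003).

**Proposition 5.** *Let $\kappa=e^{-6}$. Suppose that $\theta:=4|\rho|<1$ and $m\ge3M$. There is a two-armed problem with the following properties.*

*(i) Arm 1 takes finitely many values and has mean $1/2$. Arm 2 always pays $1/2$.*

*(ii) $\varphi_n\le\theta^{\lceil n/(2M)\rceil}$ for all $n\ge1$.*

*(iii) Some policy that changes arm only after multiples of $m$ rounds has long-run gain per round at least*
$$\frac{\kappa^2}{64}\cdot\frac{\rho_J\sqrt M}{m}\prod_{j<J}(1+\kappa\rho_j).$$

The proof is in Appendix B.

### 4.4 Matching Bounds

**Theorem 6 (Worst-case gain).** *There is a universal $c>0$, and for every $\epsilon_0<1/2$ a constant $C$, such that the following holds. For each $\epsilon\in(0,\epsilon_0]$ and all $m\ge m_0(\epsilon,\epsilon_0)$,*
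$$\frac{e^{c\epsilon\sqrt{\ln m}}}{\sqrt m}\ \le\ A(\epsilon,m)\ \le\ \frac{e^{C\epsilon\sqrt{\ln m}}}{\sqrt m}.$$
*The same bounds hold for the supremum of $B(m)/m$ over problems with $\varphi_1\le\epsilon$. For each such $m$, the lower bounds are achieved by two independent finite-valued arms with $\sum_n\varphi_n<\infty$.*

*Proof.* The upper bounds follow from Lemma 3 and Proposition 4(i) with $\ell=1$. For large $m$, the constant factors are absorbed into the exponential.

For the lower bounds, apply Proposition 5 with $J=\lfloor\log_2(m/3)\rfloor$ and $\rho_j=\epsilon/(4\sqrt{J+1})$ for all $j$. Then $\theta=\epsilon$ and $M\ge m/6$. Since $1+x\ge e^{x/2}$ on $[0,1]$,
$$\frac{3B(m)}m\ge a(m)\ge\frac{\kappa^2\epsilon}{256\sqrt{6m(J+1)}}\exp\Big(\frac{\kappa\epsilon J}{8\sqrt{J+1}}\Big).$$
This proves the claim for large $m$, with $c=\kappa/8$. ∎

**Corollary 7 (Switching costs).** *Fix $\epsilon\in(0,\epsilon_0]$ with $\epsilon_0<1/2$, and charge $\lambda$ for each switch. Consider the largest long-run net gain per round over $\mu^*$, among all policies and all problems with $\varphi_1\le\epsilon$. For all sufficiently large $\lambda$, it lies between $\lambda^{-1}e^{c\epsilon\sqrt{\ln\lambda}}$ and $\lambda^{-1}e^{4C\epsilon\sqrt{\ln\lambda}}$.*

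*Proof.* For the upper bound, take $m=\lfloor\lambda^2e^{-4C\epsilon\sqrt{\ln\lambda}}\rfloor$. Theorem 6 gives $2B(m)\le\lambda$ for large $\lambda$. By Lemma 3, the net gain is at most $B(m)/m\le\lambda/(2m)$.

For the lower bound, take $m=\lfloor\lambda^2e^{-c\epsilon\sqrt{\ln\lambda}}\rfloor$. For large $\lambda$, the policy used in Theorem 6 gains at least $2\lambda/m$ per round and pays at most $\lambda/m$. ∎

The example in Theorem 6 depends on $m$. The next result describes what is possible for a single problem.

**Theorem 8 (A fixed problem).**

*(i) Every jointly $\varphi$-mixing problem satisfies*
$$a(m)\le m^{-1/2}e^{o(\sqrt{\ln m})},\qquad \Sigma(m)^2\le m\,e^{o(\sqrt{\ln m})}.$$

*(ii) Let $\epsilon\in(0,1/2)$ and $\delta_m\to0$. There is a jointly $\varphi$-mixing problem with two independent arms and $\varphi_1\le\epsilon$ such that, for infinitely many $m$,*
$$a(m)\ge m^{-1/2}e^{\delta_m\sqrt{\ln m}},\qquad \Sigma(m)^2\ge m\,e^{\delta_m\sqrt{\ln m}}.$$

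*Proof.* (i) For each $\epsilon\in(0,1/4]$, choose $\ell$ with $\varphi_\ell\le\epsilon$. Apply Proposition 4(i) with $\epsilon_0=1/4$, and then Lemma 3. The constant $K$ does not depend on $\epsilon$, and $\epsilon$ is arbitrary.

(ii) Increasing $\delta_m$ if necessary, assume that $\delta_m\sqrt{\ln m}\to\infty$. We choose weights $w_l$, integers $m_l$ and independent processes $X^{(l)}$ in turn, starting from $w_1=1/2$.

Given $w_l$, let $X^{(l)}$ be the first arm of the example in Theorem 6 for the parameters $\epsilon2^{-l}$ and $m_l$. Take $m_l\ge l$ so large that the policy in that example gains at least
$$w_l^{-1}m_l^{-1/2}\exp\big(\delta_{m_l}\sqrt{\ln m_l}\big)$$
per round. Let $d_l\le1$ be the smallest distance between two values of $X^{(l)}$, and put $w_{l+1}=w_ld_l/4$. Finally, define
$$X_{t,1}=\tfrac12+\sum_lw_l\big(X^{(l)}_t-\tfrac12\big),\qquad X_{t,2}=\tfrac12.$$

These pay-offs lie in $[0,1]$. The terms after the $l$-th contribute at most $w_ld_l/6$ in absolute value, so every $X^{(l)}_t$ can be read off from $X_{t,1}$. The $l$-th policy can therefore be run on this problem. Its gain is multiplied by $w_l$, because the other components are centred and independent of its decisions.

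Total variation is subadditive over products, so $\varphi_n\le\sum_l\varphi^{(l)}_n$. Hence $\varphi_1\le\epsilon$, and $\varphi_n\to0$ by dominated convergence. The bound on $\Sigma(m_l)$, for large $l$, follows from $m\,a(m)/3\le B(m)\le K(1+\Sigma(m))$. ∎

When a mixing rate is known, it combines with the square-root decay.

**Theorem 9 (Polynomial mixing).** *Fix $p>0$ and $\epsilon\in(0,1/2)$. As $m\to\infty$, the supremum of $a(m)$ over problems with $\varphi_n\le\epsilon n^{-p}$ for all $n$ is $m^{-\min\{p+1/2,1\}+o(1)}$. For $p>1/2$ it is $\Theta(1/m)$.*

*Proof.* Proposition 4(i) gives $\Sigma(2^j)\le2^{j/2+o(j)}$, uniformly over the class. By Proposition 4(iii),
$$B(m)\le1+\sum_{2^j<m}2^{j/2+o(j)}\big(2^{-pj}+2^{-j}\big).$$
This is at most $m^{1/2-p+o(1)}$ for $p\le1/2$, and it is bounded for $p>1/2$. Lemma 3 gives the upper bounds.

For the lower bounds, use Proposition 5 with $\rho_J=\epsilon(2M)^{-p}/4$ and $\rho_j=0$ for $j<J$. With $l=\lceil n/(2M)\rceil$,
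$$\varphi_n\le\epsilon(2M)^{-pl}\le\epsilon(2Ml)^{-p}\le\epsilon n^{-p}.$$
The gain is at least a constant times $M^{1/2-p}/m$. Take $J=\lfloor\log_2(m/3)\rfloor$ if $p\le1/2$, and $J=0$ otherwise. ∎

## 5. Outlook

The constants $c$ and $C$ in Theorem 6 do not match. It is open whether $\ln(\sqrt m\,A(\epsilon,m))/\sqrt{\ln m}$ converges, and how it behaves as $\epsilon$ approaches $1/2$. We do not bound the number of pay-off values in the example, and we do not know whether binary pay-offs suffice. Finally, the results concern a competitor who knows the dynamics. How much of its gain can be learned under the same switching budget is a separate question.

## Appendix A. Proof of Proposition 4

Fix an arm $i$, and put $Y_t=X_{t,i}-\mu_i$ and $S_n=Y_1+\dots+Y_n$. Until the end of Section A.4 we take $\ell=1$. Only the following facts are used.

- The sequence $Y_t$ is centred, bounded by $1$ and adapted to $\mathcal G_t$.
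- The sequence and the filtration are jointly stationary.
- Almost surely, the law of $(Y_s)_{s>t}$ given $\mathcal G_t$ is within total variation distance $\epsilon$ of its unconditional law.

The letter $K$ denotes constants that depend only on $\epsilon_0$ and may change from line to line.

### A.1 A Conditional Tail Bound

The first lemma turns an average bound on the unpredictable part of a sum into a bound on the whole sum, valid for almost every past. Its proof uses the median form of the John–Nirenberg argument (Strömberg, 1979); compare Peligrad (1985). This is where $\epsilon_0<1/2$ is needed.

**Lemma A.1.** *Let $L=\sum_{t=1}^nw_tY_t$ with deterministic weights, and let $\alpha=\max_t|w_t|+\|L-E_0L\|_2$. Then, almost surely,*
$$P_0(|L|>K\alpha x)\le2e^{-x}\quad(x\ge0),\qquad E_0L^4\le K\alpha^4.$$

*Proof.* Assume $\alpha>0$. Put $\eta=(1/2-\epsilon_0)/4$ and $\lambda=\alpha/\eta$. For $0\le t\le n$, let $R_t=\sum_{s>t}w_sY_s$, and let $c_t$ be the smallest median of its unconditional law.

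We have $\|R_t-E_tR_t\|_2=\|L-E_tL\|_2\le\alpha$, so $P(|R_t-E_tR_t|>\lambda)\le\eta^2$. By Markov's inequality, with probability at least $1-\eta$,
$$P_t(|R_t-E_tR_t|>\lambda)\le\eta.$$
For such a past, the interval of radius $\lambda$ around $E_tR_t$ has mass at least $1-\eta-\epsilon_0>1/2$ under the unconditional law of $R_t$. It therefore contains $c_t$. It follows that $P(|R_t-c_t|>2\lambda)\le\eta+\eta^2\le2\eta$. A second use of the total variation bound gives, almost surely,
$$P_t(|R_t-c_t|>2\lambda)\le q:=2\eta+\epsilon_0<1/2.\tag{3}$$

The process $\Lambda_t=L-R_t+c_t$ is adapted, with $\Lambda_0=c_0$ and $\Lambda_n=L$. Since $|R_t-R_{t-1}|\le|w_t|$, also $|c_t-c_{t-1}|\le|w_t|$. Hence the jumps of $\Lambda$ are at most $2\alpha\le\lambda$. Inequality (3) says that $P_t(|L-\Lambda_t|>2\lambda)\le q$, and this extends to stopping times.

For a stopping time $\tau\le n$, let $\tau'$ be the first $t\in(\tau,n]$ with $|\Lambda_t-\Lambda_\tau|>4\lambda$, or infinity if there is none. If $\tau'\le n$ and $|L-\Lambda_{\tau'}|\le2\lambda$, then $|L-\Lambda_\tau|>2\lambda$. Therefore
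$$(1-q)P_\tau(\tau'\le n)\le q.$$
Iterate this from $\tau=0$. Each stage moves $\Lambda$ by at most $5\lambda$, so for every integer $r\ge1$,
$$P_0(|L-c_0|>5\lambda r)\le\Big(\frac q{1-q}\Big)^r.$$
Since $EL=0$, we also have $|c_0|\le E|L-c_0|\le K\alpha$. Both claims follow. ∎

### A.2 The Biases at Different Scales Are Square-Summable

For $j\ge0$, define
$$H_j=\max\Big\{1,\ \max_{r\le j}2^{-r}\|S_{2^r}\|_2^2\Big\},\qquad s_j=\sqrt{2^jH_j}.$$
Then $H_0=1$, and $s_r\le2^{(r-j)/2}s_j$ for $r\le j$. Writing $n$ in binary gives
$$\|S_n\|_2\le\sum_{r\le j}s_r\le4s_j\qquad(n\le2^j).\tag{4}$$
Introduce the normalized past and future sums, and split the latter into two parts:
$$U_j=\frac{Y_{-2^j+1}+\dots+Y_0}{s_j},\qquad V_j=\frac{S_{2^j}}{s_j},\qquad b_j=E_0V_j,\qquad\xi_j=V_j-b_j.$$
Each of these variables has $L^2$ norm at most $1$.

**Lemma A.2.** *For $0\le r\le j$, we have $\|E_{2^r}\xi_j\|_2\le10\cdot2^{-(j-r)/4}$.*

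*Proof.* Let $d=2^{\lfloor(j-r)/2\rfloor}$. The projections $\Pi_l=E_{(l+1)2^r}-E_{l2^r}$, for $0\le l<d$, are mutually orthogonal. So some $l$ satisfies $\|\Pi_lS_{2^j}\|_2\le s_j/\sqrt d$.

Let $S'$ be the sum $S_{2^j}$ shifted forward by $l2^r$ steps. Stationarity gives $\|\Pi_0S_{2^j}\|_2=\|\Pi_lS'\|_2$. By (4),
$$\|S'-S_{2^j}\|_2\le2\|S_{l2^r}\|_2\le8s_j\sqrt{d\,2^{r-j}}.$$
Since $E_{2^r}\xi_j=\Pi_0S_{2^j}/s_j$, its norm is at most $d^{-1/2}+8\sqrt{d\,2^{r-j}}\le10\cdot2^{-(j-r)/4}$. ∎

**Lemma A.3.** *Almost surely, for all $J\ge1$ and all $u\in\mathbb R^J$,*
$$E_0\Big(\sum_{j<J}u_jV_j\Big)^4\le K|u|^4.$$
*In particular, $\sum_jb_j^2\le K$ almost surely, and $EU_j^4\le K$.*

*Proof.* The variable $\xi_r$ is $\mathcal G_{2^r}$-measurable. Lemma A.2 therefore gives $|E\xi_r\xi_j|\le10\cdot2^{-|j-r|/4}$, and hence $\|\sum_ju_j\xi_j\|_2\le K|u|$.

The coefficient of any $Y_t$ in $\sum_ju_jV_j$ is at most $\sum_j|u_j|2^{-j/2}\le\sqrt2\,|u|$ in absolute value. Apply Lemma A.1 to rational $u$, and extend to all $u$ by continuity.

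By Jensen's inequality, $|\sum_ju_jb_j|\le K|u|$ for all $u$, which bounds $\sum_jb_j^2$. Finally, $U_j$ has the same law as $V_j$. ∎

By stationarity, $\|S_{2^{j+1}}\|_2^2=2\|S_{2^j}\|_2^2+2s_j^2E[U_jb_j]$. Thus $H_{j+1}\le H_j(1+|E[U_jb_j]|)$, and
$$\ln H_J\le\sum_{j<J}|E[U_jb_j]|.\tag{5}$$
Lemma A.3 and the Cauchy–Schwarz inequality already give $\ln H_J\le K\sqrt J$. The next step supplies the factor $\epsilon$.

### A.3 The Dependence on ε

**Lemma A.4.** *For all $J\ge1$, we have $\sum_{j<J}|E[U_jb_j]|\le K(\epsilon\sqrt J+\epsilon^{-4})$.*

*Proof.* Each term is at most $1$, so we may assume $J\ge\epsilon^{-4}$. Divide $\{0,\dots,J-1\}$ into consecutive non-empty intervals $I_1,\dots,I_N$, where $N\le2\epsilon^{-4}$ and each interval has at most $2\epsilon^4J$ elements.

Draw two independent pasts $\omega$ and $\omega'$. Let $P^\omega$ and $P^{\omega'}$ be the corresponding conditional laws of $(Y_t)_{t\ge1}$. They are within total variation distance $2\epsilon$. We construct a statistic that would distinguish them if the sum in the lemma were too large.

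Put
$$u_j=|U_j(\omega)|\,\operatorname{sgn}\big(b_j(\omega)-b_j(\omega')\big),\qquad\beta_g=\sum_{j\in I_g}u_j^2,$$
$$D_g=\sum_{j\in I_g}u_j\big(b_j(\omega)-b_j(\omega')\big)\ge0,\qquad Q_g=\sum_{j\in I_g}u_j\big(V_j-b_j(\omega')\big).$$
The product $U_j(\omega)b_j(\omega')$ has mean zero, so
$$\sum_{j<J}|E[U_jb_j]|\le E\sum_gD_g.\tag{6}$$

Now fix $\omega$ and $\omega'$. By Lemma A.3, under either law the fourth moment of $Q_g+\dots+Q_h$ is at most $K(\beta_g+\dots+\beta_h)^2$. By Theorem 2, we can choose $\lambda=K|u|$ such that
$$P^\omega\Big(\max_g|Q_1+\dots+Q_g|>\lambda\Big)\le\frac12.$$
Let $\tau$ be the first $g$ with $|Q_1+\dots+Q_g|>\lambda$, or $N$ if there is none. Our statistic is $F=Q_1+\dots+Q_\tau$.

*Upper bound on the difference of means.* Clipping $F$ to $[-\lambda,\lambda]$ changes it by at most $\max_g|Q_g|$. Under either law, this maximum has mean at most $K(\sum_g\beta_g^2)^{1/4}$. Hence
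$$E^\omega F-E^{\omega'}F\le4\epsilon\lambda+K\Big(\sum_g\beta_g^2\Big)^{1/4}.$$
Over the random pasts, $E|u|\le\sqrt J$ and $E\sum_g\beta_g^2\le K\sum_g|I_g|^2\le K\epsilon^4J^2$. Therefore
$$E\big[E^\omega F-E^{\omega'}F\big]\le K\epsilon\sqrt J.\tag{7}$$

*Lower bound on the difference of means.* The event $\{\tau\ge g\}$ depends only on $Y_1,\dots,Y_{t_g}$, where $t_g=2^{\min I_g}$. Its $P^\omega$-probability is at least $1/2$. For $j\in I_g$, put $e_j=E_0|E_{t_g}\xi_j|$.

Under $P^\omega$ we have $Q_g=D_g+\sum_{j\in I_g}u_j\xi_j$. Under $P^{\omega'}$ we have $Q_g=\sum_{j\in I_g}u_j\xi_j$. Write $F=\sum_g\mathbf 1\{\tau\ge g\}Q_g$, and condition the $g$-th term on $\mathcal G_{t_g}$. This gives
$$E^\omega F-E^{\omega'}F\ge\frac12\sum_gD_g-\sum_{j<J}|U_j(\omega)|\big(e_j(\omega)+e_j(\omega')\big).$$
By Lemma A.2, $\|e_j\|_2\le10\cdot2^{-(j-\min I_g)/4}$ for $j\in I_g$. By the Cauchy–Schwarz inequality, the last sum therefore has mean at most $KN$. Combining this with (6) and (7) proves the lemma. ∎

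### A.4 Completion of the Proof

Lemma A.1 with $L=S_n$ gives $|E_0S_n|\le K(1+\|S_n\|_2)$. This is part (ii).

Take $J=\lceil\log_2m\rceil$. By (4), (5) and Lemma A.4, for every $n\le m$,
$$\|S_n\|_2\le4\sqrt{2mH_J}\le\sqrt m\exp\big(K\epsilon\sqrt{\ln m}+K\epsilon^{-4}\big).$$
Together with part (ii), this proves part (i) for $\ell=1$.

For part (iii), write $S_n=Y_1+\sum_{2^j<n}L_j$, where $L_j$ is the sum of $Y_t$ over $2^j<t\le\min\{2^{j+1},n\}$. Lemma A.1 applies to $L_j$ with $\alpha\le1+\Sigma(2^j)$. Clip $L_j$ at the level $K\alpha(j+1)$. This changes its conditional mean and its unconditional mean by at most $2K\alpha e^{-j-1}$ each. The two means of the clipped variable differ by at most $2K\alpha(j+1)\varphi_{2^j}$. Since $EL_j=0$, summing over $j$ proves part (iii).

Finally, let $\ell$ be arbitrary. For each $r\in\{1,\dots,\ell\}$, the sequence $(Y_{r+\ell t})_t$ with filtration $(\mathcal G_{r+\ell t})_t$ has the three properties listed at the start of this appendix. Split $S_n$ into its $\ell$ residue classes. In class $r$, the first term is bounded by $1$. The case $\ell=1$ bounds the sum of the remaining terms, both in $L^2$ and in conditional mean given $\mathcal G_r\supseteq\mathcal G_0$. Adding the classes proves part (i). ∎

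## Appendix B. Proof of Proposition 5

### B.1 The Mixing Coefficients

Run the chain (2) from two different histories at time $0$. Along any common continuation, the two values of $g^j_t$ agree for $t\ge2^{j+1}$. For smaller $t$, they differ by at most $2\rho_j2^{-j/2}$. By the chain rule, the Kullback–Leibler divergence between the two laws of the entire future is at most
$$\frac12\sum_{t\ge1}\Big(\sum_{j:\,t<2^{j+1}}2\rho_j2^{-j/2}\Big)^2\le4\sum_{r,j}\rho_r\rho_j2^{-|r-j|/2}\le24|\rho|^2.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{12}\,|\rho|\le\theta$.

Take the last $2M$ values as the state of the chain. The $2M$-step transition kernel then contracts total variation by the factor $\theta<1$. Hence there is a unique stationary law, and we use it from now on.

After $2Ml$ steps, the state distributions started from any two histories are within $\theta^l$. Passing from the state to the subsequent future contracts by one more factor $\theta$. The stationary law of the future is a mixture of such laws, so
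$$\varphi_n\le\theta^{\lceil n/(2M)\rceil}.$$
The same bound holds for any process obtained by applying a fixed function to each $Z^0_t$.

The dynamics are invariant under $Z^0\mapsto-Z^0$, so the stationary law is symmetric. For now, take the unrounded arms
$$X_{t,1}=\tfrac12(1+\tanh Z^0_t),\qquad X_{t,2}=\tfrac12.$$
Both have mean $1/2$.

### B.2 The Policy

The policy works in cycles of $2m$ rounds. Number the rounds of a cycle $-m+1,\dots,m$. In the first $m$ rounds it plays arm 1, and so observes $Z^0$. Since $m\ge3M$, it can use (2) to compute $W_s$ for $-M<s\le0$. It thus knows the standard normal variable
$$G=M^{-1/2}\sum_{s=-M+1}^0W_s.$$
In the remaining $m$ rounds it plays arm 1 if $G>0$, and arm 2 otherwise. Its expected gain per cycle is
$$\tfrac12E\big[V\,\mathbf 1\{G>0\}\big],\qquad\text{where }V=\sum_{t=1}^m\tanh Z^0_t.\tag{8}$$

For $-M<s\le0$, write $W_s=\widetilde W_s+M^{-1/2}G$. The variable $G$ is independent of the collection formed by the $\widetilde W_s$, the history up to time $-M$, and the innovations after time $0$.

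Replace $G$ by a real parameter $x$. Every variable in (1) and (2) up to time $m$ becomes a smooth function of $x$, with a deterministically bounded derivative. Let $\psi(x)=EV(x)$, so that $E[V\mid G]=\psi(G)$ and $E\psi(G)=0$. We next bound $\psi'$ from below.

### B.3 Compounding over the Scales

Let $D^j_t=\partial Z^j_t/\partial x$. Since $Z^{J+1}_t=W_t$, we have $D^{J+1}_t=M^{-1/2}\mathbf 1\{-M<t\le0\}$. All derivatives vanish for $t\le-M$. By (1),
$$D^j_t=D^{j+1}_t+\rho_j\tanh'(T^j_t)\,2^{-j}\sum_{s=t-2^j}^{t-1}D^j_s.\tag{9}$$
Induction on $t$ gives $D^j_t\ge D^{j+1}_t\ge0$. In particular, $\psi$ is non-decreasing.

Fix $|x|\le1$. We have $Z^j_s=W_s+\sum_{r\ge j}g^r_s$, and every $\rho_r$ is less than $1/4$. So $T^j_t$ differs from $2^{-j/2}\sum_{s=t-2^j}^{t-1}W_s$ by at most $\frac14\sum_{r\ge j}2^{(j-r)/2}<1$. The latter sum is Gaussian, with variance at most $1$ and mean at most $|x|$ in absolute value. Thus $E|T^j_t|\le3$, and in the same way $E|Z^0_t|\le3$.

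The slopes in (9) are random and dependent on one another. We handle this with the geometric mean $\Gamma(\zeta)=\exp(E\ln\zeta)$ of a bounded non-negative variable $\zeta$. It is monotone and at most $E\zeta$. It is multiplicative, whatever the dependence between the factors. It is also superadditive, being concave and homogeneous of degree one.

Since $\tanh'(y)\ge e^{-2|y|}$,
$$\Gamma\big(\tanh'(T^j_t)\big)\ge\kappa,\qquad\Gamma\big(\tanh'(Z^0_t)\big)\ge\kappa.$$
Put $d^j_t=\Gamma(D^j_t)$. Then (9) and $D^j_s\ge D^{j+1}_s$ give the deterministic recursion
$$d^j_t\ge d^{j+1}_t+\kappa\rho_j2^{-j}\sum_{s=t-2^j}^{t-1}d^{j+1}_s.\tag{10}$$

Let $f_j=\sum_{t=1}^{2M-2^j}d^j_t$ for $0\le j\le J$. At the top scale, (10) gives
$$f_J\ge\kappa\rho_JM^{-3/2}\sum_{t=1}^M(M-t+1)\ge\tfrac12\kappa\rho_J\sqrt M.$$
For $j<J$, each $s\in[1,2M-2^{j+1}]$ appears in the window of (10) for exactly $2^j$ values of $t\in[1,2M-2^j]$. Hence $f_j\ge(1+\kappa\rho_j)f_{j+1}$. Since $m\ge2M$, we conclude that for $|x|\le1$,
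$$\psi'(x)=\sum_{t=1}^mE\big[\tanh'(Z^0_t)D^0_t\big]\ge\kappa f_0\ge\gamma,\qquad\gamma:=\tfrac12\kappa^2\rho_J\sqrt M\prod_{j<J}(1+\kappa\rho_j).$$

Using $E\psi(G)=0$ and the symmetry of $G$,
$$E\big[\psi(G)\mathbf 1\{G>0\}\big]=\tfrac14E\big[\psi(|G|)-\psi(-|G|)\big]\ge\tfrac\gamma2E\min\{|G|,1\}\ge\tfrac\gamma4.$$
By (8), the gain per round is at least $\gamma/(16m)$.

### B.4 Rounding

Divide $[0,1]$ into $q$ equal cells, and replace $X_{t,1}$ by the midpoint of its cell. The mixing bound of Section B.1 still holds. The mean is still $1/2$, because the law of $X_{t,1}$ is symmetric about $1/2$ and has no atoms.

Let the policy treat the rounded values as exact. The variable $G$ is a continuous function of finitely many pay-offs in $(0,1)$, and $P(G=0)=0$. By bounded convergence, the gain per cycle tends to (8) as $q\to\infty$. For large $q$, the gain per round is therefore at least $\gamma/(32m)$, which is the stated bound. ∎
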